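\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eml}{\varepsilon_{\mathrm{MLE}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Exact recovery of arbitrary planted subgraphs with Gaussian weights: The first moment is sharp up to a factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider exact recovery of an arbitrary planted structure: one member of a known finite family of weight vectors is observed in IID Gaussian noise at signal-to-noise ratio $s$. We prove a converse of the union bound. If $\lambda(s)$ is the largest eigenvalue of the matrix of pairwise Chernoff bounds, then the minimax error probability satisfies $\lambda(2s)\leqslant\varepsilon^*(s)\leqslant\lambda(s)$, where the first inequality holds whenever $\varepsilon^*(s)$ is below an absolute constant. For a uniformly planted copy of any graph, $\lambda$ is the usual first moment, so counting copies locates the recovery threshold within a factor of two. This factor is optimal.

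Next, we show that the regular simplex is extremal at every error level. If one member of the family has $N$ members within noise-normalized distance $r$, then the worst-case success probability of maximum likelihood is at most that of a regular simplex with $N$ vertices and edge length $r+45$. The first moment therefore gives the exact worst-case error exponent of maximum likelihood once $s$ is at least twice the value at which its union bound equals one. It also gives the exact threshold for recovering independent uniformly planted instances, when there are at least as many instances as members of the family. All the results are statistical.
\end{abstract}

\section{Introduction and related works}
Sharp thresholds for exact recovery are known for stochastic block models \cite{ABH,MNS,AS} and for a single hidden community \cite{HWX}. Possibility is often proved by a union bound over competing structures. Impossibility usually needs an analysis of the correlations between competitors, carried out anew for each model. Pandey and Kulkarni \cite{PK} follow this plan for two Gaussian weighted models, and close by pointing out that their first and second moment bounds do not meet for the planted dense subgraph. We study the general question behind their remark. \emph{For an arbitrary planted structure with Gaussian weights, how far can the first moment be from the truth, and when is it exact?} The corresponding question for the appearance of structures in random graphs is the expectation threshold problem \cite{KK,PP}.

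The closest general results that we know of lose a factor of four in the signal-to-noise ratio (SNR). This is what Fano's inequality or the minimum energy bound \cite{PPV} gives on a ball of competitors. The same factor appears in the entropy bounds of \cite{KT} and in the lattice decoding bounds of \cite{CDLP}. Bounds of this kind cannot identify an error exponent. Second moment bounds from coding theory \cite{Seg,CM,BM} sometimes can, but they require control of pairs of competitors, for instance through the minimum distance. We obtain the optimal factor and exact exponents from the number of competitors alone.

General planted subgraphs have also been studied with binary edges \cite{MNSSZ,Hul}, and with weighted edges for almost exact recovery of sparse graphs \cite{HL}. We refer to \cite{CPMB,Esp} for further results on particular Gaussian weighted models.

\section{Gaussian weighted planted structure model: description}
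Let $\X\subset\mathbb{R}^d$ be a known finite family with at least two members. The coordinates may be thought of as edges. For an unknown $x\in\X$ and known $\mu_1>\mu_2$ and $\tau>0$, we observe independent weights
\begin{equation}\label{eq:model}
A_i\sim N\big(\mu_2+(\mu_1-\mu_2)x(i),\ \tau^2\big),\quad i\in[d],\qquad\text{and we set}\quad s:=\frac{(\mu_1-\mu_2)^2}{\tau^2}.
\end{equation}
Exact recovery asks us to output $x$. Allowing randomized estimators, we define the minimax error and the worst-case error of the maximum likelihood estimator (MLE) as
\[
\varepsilon^*(s):=\inf_{\hat x}\max_{x\in\X}\p_x[\hat x\neq x],\qquad
\eml(s):=\max_{x\in\X}\p_x[\hat x_{\mathrm{MLE}}\neq x].
\]

The Chernoff bound on the probability that $x'$ is more likely than the truth $x$ is
\[
B_s(x,x'):=e^{-s|x-x'|^2/8}\quad(x\neq x'),\qquad B_s(x,x):=0,
\]
where $|\cdot|$ is the Euclidean norm. We define the \emph{first moment} and its spectral version by
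\[
\Theta_x(s):=\sum_{x'}B_s(x,x'),\qquad \Theta(s):=\max_x\Theta_x(s),\qquad \lambda(s):=\lambda_{\max}(B_s).
\]
Finally, $N_x(r)$ is the number of $x'\in\X$ with $\sqrt s\,|x-x'|\leqslant r$, including $x$ itself. Limits refer to arbitrary sequences of models.

\section{Gaussian weighted planted structure model: results and proof sketch}
In this section, we state the general results and the lemmas behind them. Complete proofs are in the appendix. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$. Let $c_0:=Q(60)$. We have not tried to optimize this constant or the additive constants below.

\begin{theorem}[\textbf{Converse of the union bound}]\label{thm:main}
For every finite family $\X$ and every $s>0$ we have $\varepsilon^*(s)\leqslant\lambda(s)$ and $\eml(s)\leqslant\Theta(s)$. Conversely,
\[
\varepsilon^*(s)\leqslant c_0\ \implies\ \lambda(2s)\leqslant\varepsilon^*(s),
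\qquad\qquad
\eml(s)\leqslant c_0\ \implies\ \Theta(2s)\leqslant\eml(s).
\]
\end{theorem}

So whenever exact recovery is possible, a union bound proves that it is possible at twice the SNR. Slightly further below the first moment threshold, the error tends to one.

\begin{theorem}[\textbf{Statistical impossibility of exact recovery}]\label{thm:strong}
If $\lambda((2+\delta)s)\to\infty$ for a fixed $\delta>0$, then $\varepsilon^*(s)\to1$. Moreover, for every $x\in\X$ and $r\geqslant0$,
\[
1-\eml(s)\leqslant\exp\Big(-\big(\sqrt{\log N_x(r)}-r/2\big)_+^2\Big).
\]
\end{theorem}

The converse also holds for an arbitrary prior, provided that the union bound may discard atypical structures. For a prior $\pi$ with support $\X$, let $\varepsilon_\pi(s)$ be the Bayes error and let
\[
U_\pi(s):=\min_{\X'\subseteq\X}\Big\{\pi(\X\setminus\X')+\sum_{x,x'\in\X'}\sqrt{\pi_x\pi_{x'}}\,B_s(x,x')\Big\}.
\]

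\begin{theorem}[\textbf{Arbitrary priors}]\label{thm:prior}
We have $\varepsilon_\pi(s)\leqslant U_\pi(s)$ and $U_\pi(2s)\leqslant(2+c_0^{-1})\,\varepsilon_\pi(s)$.
\end{theorem}

Now we identify the extremal structure. Let $p_\triangle(N,r)$ be the success probability of MLE for the $N$ vertices of a regular simplex with edge length $r$, in standard Gaussian noise.

\begin{theorem}[\textbf{The regular simplex is extremal up to an additive constant}]\label{thm:simplex}
For every $x\in\X$ and $r\geqslant0$, we have $1-\eml(s)\leqslant p_\triangle\big(N_x(r),\,r+45\big)$.
\end{theorem}

The members counted by $N_x(r)$ may be as far as $2r$ from one another, so a direct comparison of pairwise distances would only give edge length $2r$. For the simplex, the union bound has the correct exponent when the error is small enough \cite{Gal}. Every family inherits this property.

\begin{theorem}[\textbf{Exactness of the first moment}]\label{thm:exact}
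\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, whenever $\Theta(s/2)\leqslant1$,
\[
\sqrt{\log(1/\Theta(s))}\leqslant\sqrt{\log(1/\eml(s))}\leqslant\sqrt{\log(1/\Theta(s))}+C.
\]
In particular, if also $\Theta(s)\to0$, then $\eml(s)=\Theta(s)^{1+o(1)}$.
\item[(b)] Suppose that we observe $m\geqslant|\X|$ independent instances of \eqref{eq:model}, each with its own uniformly chosen member of $\X$. Let $M(s):=\frac{m}{|\X|}\sum_x\Theta_x(s)$. If $M(s)\to0$, then MLE recovers all of them with probability approaching one. If $M((1+\delta)s)\to\infty$ for a fixed $\delta>0$, then every estimator recovers all of them with probability approaching zero.
\end{enumerate}
\end{theorem}

Part (b) gives, for example, the sharp threshold for classifying every point of a sample of size $m$ from an equally weighted spherical Gaussian mixture with at most $m$ known centers, in arbitrary positions.

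We turn to the ideas of the proof. After rescaling, we may assume that $s=1$ and that we observe $x+g$, where $g\sim N(0,I_d)$. We may also translate $\X$ freely. Fix a prior $\pi$ with full support, and let $e_x$ be the error probability at $x$ of its maximum a posteriori (MAP) estimator. Put
\[
a_N:=Q^{-1}(1/N)\quad(N\geqslant2),\qquad a_1:=0.
\]

A union bound is wasteful when the competitors are strongly correlated. But if exact recovery is possible, then each competitor can itself be recovered when it is the truth, and this limits the correlations. We use this fact in place of a second moment computation. The first step trades reliability for signal strength.

\begin{lemma}\label{lem:lower}
Let $x_1,\dots,x_N\in\X$ be distinct, with $N\geqslant2$ and $e_{x_i}\leqslant Q(z)$ for all $i$. For every $t\in[0,1]$ there are disjoint sets $D_i$ with $\p[tx_i+g\in D_i]\geqslant\Phi\big(tz-(1-t)a_N\big)$.
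\end{lemma}

The second step is a lower bound of Slepian type in which recoverability replaces the usual assumption on pairwise distances.

\begin{lemma}\label{lem:max}
Let $x_1,\dots,x_N\in\X$ be distinct and nonzero, with $r-1\leqslant|x_i|\leqslant r$ and $e_{x_i}\leqslant Q(z)$, where $z\geqslant3$. Suppose that $\p[\max_i\langle g,x_i/|x_i|\rangle\leqslant f]\geqslant\Phi(u)$ for some $u\geqslant0$. Then
\[
f\geqslant a_N\cos\theta+u\sin\theta-15\qquad\text{for all }\theta\in[0,\pi/2]\text{ with }r\cos\theta\leqslant a_N+z.
\]
\end{lemma}

Indeed, recoverability forces the union bound for this maximum to be tight at one point of its upper tail. The Gaussian quantile function of the maximum is convex, so a supporting line carries that information back to typical values. Applying the lemma to the competitors of a fixed member gives the key estimate.

\begin{lemma}\label{lem:key}
Let $z\geqslant60$ and $G:=\{x:e_x\leqslant Q(z)\}$. For every $x\in G$,
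\[
\sum_{x'\in G\setminus\{x\}}\sqrt{\pi_{x'}/\pi_x}\;e^{-|x-x'|^2/4}\leqslant Q(z).
\]
\end{lemma}

When the error is not small, we use the following inequality instead.

\begin{lemma}\label{lem:ball}
Let $x_0\in\X$, let $S\subseteq\X$ be nonempty, and let $p\in(0,1)$. Suppose that $1-e_x\geqslant p$ on $S\cup\{x_0\}$, and that $|x-x_0|\leqslant r$ and $\pi_x/\pi_{x_0}\geqslant e^{\ell}$ on $S$. Then
\[
\log|S|+\ell/2\leqslant\big(r/2+\sqrt{\log(1/p)}\big)^2.
\]
\end{lemma}

\section{Gaussian weighted planted subgraph model: description}
Let $\Gamma$ be any graph on at most $n$ vertices that has at least two copies in the complete graph on $[n]$. We identify a copy with its edge set. A uniformly chosen copy $X$ is planted. Its edges receive $N(\mu_1,\tau^2)$ weights and all other pairs receive $N(\mu_2,\tau^2)$ weights, independently. We wish to recover $X$. The two models of \cite{PK} correspond to two disjoint cliques of size $n/2$ and to one clique of size $\gamma n$.

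This is the model \eqref{eq:model} with $\X$ the set of indicator vectors of copies. Vertex permutations act transitively on $\X$ by isometries. Hence MLE has the same error $\varepsilon(s)$ at every copy, and it is both Bayes optimal and minimax. All the row sums of $B_s$ are equal. So, for any fixed copy $\Gamma_0$,
\[
\lambda(s)=\Theta(s)=\sum_{\Gamma'\neq\Gamma_0}e^{-s|\Gamma'\triangle\Gamma_0|/8},
\]
where the sum is over the other copies and $|\Gamma'\triangle\Gamma_0|$ counts edges.

\section{Gaussian weighted planted subgraphs: results and proof sketch}
The general results now give the following, with no condition on the size, density or symmetries of $\Gamma$.

\begin{theorem}[\textbf{Exact recovery of every planted subgraph}]\label{thm:graph}
For every sequence of graphs as above:
\begin{enumerate}
\item[(a)] If $\Theta(s)\to0$, then $\varepsilon(s)\to0$. If $\varepsilon(s)\to0$, then $\Theta(2s)\to0$.
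\item[(b)] If $\Theta((2+\delta)s)\to\infty$ for a fixed $\delta>0$, then $\varepsilon(s)\to1$.
\item[(c)] If $\Theta(s/2)\leqslant1$ and $\Theta(s)\to0$, then $\varepsilon(s)=\Theta(s)^{1+o(1)}$.
\item[(d)] For every $n$ and $s$, the conditional entropy of the planted copy satisfies
\[
\log(1+\Theta(2s))\leqslant H(X\mid A)\leqslant\log(1+\Theta(s)).
\]
\end{enumerate}
\end{theorem}

Parts (a)--(c) are special cases of Theorems \ref{thm:main}, \ref{thm:strong} and \ref{thm:exact}. The upper bound in (d) appears in \cite{KT}, together with a lower bound that has $4s$ in place of $2s$. We prove the lower bound first for a ball of competitors and then take tensor powers. Next we show that the constants cannot be improved.

\begin{theorem}[\textbf{The factor of two is optimal}]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Gamma$ be one edge, $N=\binom n2$ and $s=4\kappa\log N$, with $\kappa\in(\frac12,2)$ fixed. Then
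\[
\Theta(s)=N^{1-\kappa+o(1)},\qquad \varepsilon(s)\leqslant N^{-(\sqrt{2\kappa}-1)^2+o(1)}.
\]
Consequently, the constant $2$ cannot be decreased in any of parts (a)--(c) of Theorem \ref{thm:graph}.
\item[(b)] Let $\Gamma$ be a clique of size $K=\lfloor n^\beta\rfloor$ and $s=c\log n/K$, with $\beta\in(0,1)$ and $c>0$ fixed. The first moment threshold and the exact recovery threshold are, respectively,
\[
c_1=\max\{4(1+\beta),\,8(1-\beta)\},\qquad c_*=\max\{2(1+\sqrt\beta)^2,\,4(1-\beta)\}.
\]
As $\beta$ varies, $c_*/c_1$ takes every value in $[\frac12,1)$.
\end{enumerate}
\end{theorem}

These examples rest on known results. The exponent in (a) is the classical one for orthogonal signals \cite{Gal}, and the value of $c_*$ is due to \cite{HWX}.

\section{A comparison of the two thresholds and conclusion}
Suppose that the first moment of a planted subgraph has a sharp threshold $s_1$, in the sense that $\Theta((1-\delta)s_1)\to\infty$ and $\Theta((1+\delta)s_1)\to0$ for all fixed $\delta\in(0,1)$. Up to factors $1\pm\delta$, every estimator fails below $s_1/2$, MLE succeeds above $s_1$, and the first moment gives the optimal error exponent above $2s_1$. Each of the three constants is best possible.

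Both models of \cite{PK} lie at the upper end of the interval $[s_1/2,s_1]$. For the block model this is proved there. For the dense subgraph it follows from \cite[Corollary 4]{HWX}, so the constant $\frac34$ in \cite{PK} comes from the second moment method. Cliques of size $n^\beta$ with $0<\beta\leqslant\frac19$ lie at the lower end, and our results show that no planted subgraph can be easier relative to its first moment. We do not determine where a given graph lies in this interval, and we make no claim about efficient algorithms or non-Gaussian weights.

\appendix
\section{Organization}
Appendix \ref{app:gen} treats the general model. After some preliminaries, we prove Lemmas \ref{lem:lower}--\ref{lem:key} and deduce Theorems \ref{thm:main} and \ref{thm:prior}. We then prove Lemma \ref{lem:ball} and Theorem \ref{thm:strong}, followed by Theorems \ref{thm:simplex} and \ref{thm:exact}. Appendix \ref{app:graph} proves Theorem \ref{thm:graph}(d) and Theorem \ref{thm:opt}. Except in the last subsection, we keep the normalization $s=1$.

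\section{Gaussian weighted planted structure model}\label{app:gen}
\subsection{Gaussian preliminaries}
The hazard rate $h=\phi/Q=-(\log Q)'$ is increasing. For $u\geqslant0$ we have the standard bounds
\begin{equation}\label{eq:tail}
u\leqslant h(u)\leqslant u+1,\qquad e^{-(u+2)^2/2}\leqslant\tfrac12e^{-u^2/2-u}\leqslant Q(u)\leqslant\tfrac12e^{-u^2/2}.
\end{equation}
In particular, $\sqrt{2\log N}\leqslant a_N+2$. By the Neyman--Pearson lemma, for every measurable $D$ and every vector $v$,
\begin{equation}\label{eq:shift}
\p[g\in D]\geqslant\Phi(u)\quad\implies\quad\p[v+g\in D]\geqslant\Phi(u-|v|).
\end{equation}
Ehrhard's inequality \cite{Ehr} states that, for convex sets $K,L$ of positive measure and $t\in[0,1]$,
\begin{equation}\label{eq:ehr}
\Phi^{-1}\big(\p[g\in tK+(1-t)L]\big)\geqslant t\,\Phi^{-1}(\p[g\in K])+(1-t)\,\Phi^{-1}(\p[g\in L]).
\end{equation}

We also need the following result of Chen \cite{Chen}, whose short proof we recall.

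\begin{lemma}\label{lem:chen}
If $F$ is convex and Lipschitz, then $\psi(t):=t^{-1}\log\E e^{tF(g)}$, with $\psi(0):=\E F(g)$, is convex on $\mathbb{R}$.
\end{lemma}
\begin{proof}
Let $Z$ be a standard Brownian motion. For Lipschitz $f$, the variational formula of \cite{BD} reads $\log\E e^{f(Z_1)}=\sup_v\E[f(Z_1+\int_0^1v)-\frac12\int_0^1|v|^2]$, where $v$ ranges over adapted drifts of finite energy. Hence
\[
\psi(t)=\sup_v\E\Big[F\Big(Z_1+t\int_0^1v\Big)-\frac t2\int_0^1|v|^2\Big]\qquad(t>0),
\]
\[
\psi(t)=\inf_v\E\Big[F\Big(Z_1+\int_0^1v\Big)+\frac1{2|t|}\int_0^1|v|^2\Big]\qquad(t<0).
\]
The first is a supremum of convex functions of $t$. The second is a partial infimum of a jointly convex function of $(t,v)$. Since $\psi$ is smooth at zero, it is convex on $\mathbb{R}$.
\end{proof}

\subsection{Maximum a posteriori estimation}
Ties have probability zero. So the MAP estimator is correct at $x$ precisely when
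\begin{equation}\label{eq:cell}
\langle g,x'-x\rangle\leqslant\tfrac12|x'-x|^2+\log(\pi_x/\pi_{x'})\qquad\text{for all }x'\in\X,
\end{equation}
up to a null set. MLE corresponds to the uniform prior.

By the minimax theorem for finite parameter sets \cite[Chapter 2]{Fer}, some estimator attains $\varepsilon^*$ and is Bayes for some prior $\pi^*$. A Bayes estimator almost never outputs a member of prior mass zero, while $\varepsilon^*<1$. Hence $\pi^*$ has full support, and its MAP estimator satisfies $e_x\leqslant\varepsilon^*$ for all $x$.

We will pass from priors to eigenvalues through the Schur test: for every $t>0$ and every $\pi$ with full support,
\begin{equation}\label{eq:schur}
\lambda(t)\leqslant\max_x\sum_{x'}\sqrt{\pi_{x'}/\pi_x}\,B_t(x,x').
\end{equation}

\subsection{Statistical possibility -- union bound}
Markov's inequality, applied to the square root of each posterior ratio, gives
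\[
e_x\leqslant\sum_{x'}\sqrt{\pi_{x'}/\pi_x}\,B_1(x,x').
\]
The uniform prior gives $\eml\leqslant\Theta(1)$. Choosing $\sqrt\pi$ to be the Perron eigenvector of $B_1$ gives $\varepsilon^*\leqslant\lambda(1)$. Using the MAP estimator restricted to $\X'$ and averaging over $\pi$ gives $\varepsilon_\pi\leqslant U_\pi(1)$. These are the upper bounds on the error in Theorems \ref{thm:main} and \ref{thm:prior}.

\subsection{Statistical impossibility}
\subsubsection{First step -- lowering the signal}
\begin{proof}[Proof of Lemma \ref{lem:lower}]
There are weights $\omega_i$ for which each of the cells
\[
L_i:=\{y:\langle y,x_j-x_i\rangle\leqslant\omega_j-\omega_i\text{ for all }j\in[N]\}
\]
has standard Gaussian measure $1/N$ (see \cite{AHA}). Indeed, the function
\[
\omega\mapsto\E\max_i(\langle g,x_i\rangle-\omega_i)+\frac1N\sum_i\omega_i
\]
is unchanged by a common shift of the weights and is at least $\frac1N\sum_i\omega_i-\min_i\omega_i$. So it has a minimizer, at which its partial derivatives $1/N-\p[g\in L_i]$ vanish.

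By \eqref{eq:cell}, the convex set
\[
K_i:=\{y:\langle y,x_j-x_i\rangle\leqslant\tfrac12|x_j-x_i|^2+\log(\pi_{x_i}/\pi_{x_j})\text{ for all }j\in[N]\}
\]
has measure at least $\Phi(z)$. Put $D_i:=tx_i+tK_i+(1-t)L_i$. The required probability bound follows from \eqref{eq:ehr}. Every $y\in D_i$ satisfies
\[
\langle y,x_j-x_i\rangle\leqslant\omega_j'-\omega_i',\qquad\text{where}\quad\omega_i':=t\big(\tfrac12|x_i|^2-\log\pi_{x_i}\big)+(1-t)\omega_i.
\]
So $D_i\cap D_j$ lies in a hyperplane for $i\neq j$. Removing these null sets makes the $D_i$ disjoint.
\end{proof}

\subsubsection{Second step -- a lower bound on the maximum}
\begin{proof}[Proof of Lemma \ref{lem:max}]
Write $a=a_N$, $\bar x_i=x_i/|x_i|$ and $F=\max_i\langle g,\bar x_i\rangle$. A single term of the maximum gives $f\geqslant u$. So we may assume that $N\geqslant2$ and $\theta<\pi/2$.

Define $q$ by $\p[F\leqslant q(v)]=\Phi(v)$. Applying \eqref{eq:ehr} to the sublevel sets of $F$, as in \cite{PV}, shows that the increasing function $q$ is convex. Since $f\geqslant q(u)$, it suffices to bound $q(u)$. Set
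\[
b:=\max\Big\{\frac{a+3}{\cos\theta},\ \sqrt{a^2+u^2}\Big\}\geqslant3,\qquad w:=\sqrt{b^2-a^2}\geqslant u.
\]

We first show that the union bound for $F$ is tight near $b$. Apply Lemma \ref{lem:lower} with $t=(a+3)/(a+z)\leqslant1$, so that $tz-(1-t)a=3$. Since $|tx_i-tr\bar x_i|\leqslant1$, \eqref{eq:shift} gives $\p[tr\bar x_i+g\in D_i]\geqslant\Phi(2)>0.97$. In particular, the $\bar x_i$ are distinct. With $\phi_d$ the density of $g$, consider the Wills functional \cite{Vit}
\[
W(v):=\E e^{vF-v^2/2}=\int\max_i\phi_d(y-v\bar x_i)\,dy=\sum_i\p[v\bar x_i+g\in C_i],\qquad v>0,
\]
where $C_i$ is the convex cone on which $\langle y,\bar x_i\rangle$ is maximal. As $\bar x_i\in C_i$, the function $W$ is nondecreasing. The disjointness of the $D_i$ gives $W(tr)\geqslant0.97N$, and the assumption on $\theta$ gives $b\geqslant tr$. Hence $W(b)\geqslant0.97N$. After integration by parts, this says that
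\[
\int_{\mathbb{R}}b\,e^{bv-b^2/2}\Big(Q(v)-\frac{\p[F>v]}{N}\Big)dv\leqslant0.03.
\]
The integrand is nonnegative by the union bound. On $[b-1,b]$ we have $Q(v)\geqslant\phi(v)/b$ by \eqref{eq:tail}, so
\[
\int_{b-1}^b b\,e^{bv-b^2/2}Q(v)\,dv\geqslant\int_{b-1}^b\phi(v-b)\,dv>0.3.
\]
Therefore there is $f_0\in[b-1,b]$ with $\p[F>f_0]\geqslant NQ(f_0)/2$.

Next we bound the position and the slope of $q$ at this point. Write $f_0=q(u_0)$. By \eqref{eq:tail} and $b-a\leqslant w$,
\[
Q(u_0)\geqslant\frac{Q(b)}{2Q(a)}\geqslant\frac12e^{-w^2/2-(b-a)}\geqslant\frac12e^{-(w+1)^2/2}\geqslant Q(w+1).
\]
So $u_0\leqslant w+1$. Let $f_1=q(u_0+1)$. The union bound gives $Q(u_0+1)\leqslant NQ(f_1)$, and hence
\[
e^{f_0(f_1-f_0)}\leqslant\frac{Q(f_0)}{Q(f_1)}\leqslant\frac{2Q(u_0)}{Q(u_0+1)}\leqslant2e^{h(w+2)}\leqslant e^{w+4}.
\]
By convexity, the slope of $q$ to the left of $u_0$ is at most $f_1-f_0\leqslant(w+4)/(b-1)$. Whether or not $u\leqslant u_0$, it follows that
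\[
q(u)\geqslant b-1-\frac{(w-u+1)(w+4)}{b-1}\geqslant b-\frac{(w-u)w}{b}-1-\frac{6b+4}{b-1}\geqslant\frac{a^2+uw}{b}-12.
\]
Here we used $0\leqslant w-u\leqslant w\leqslant b$ and $b\geqslant3$.

If $b=\sqrt{a^2+u^2}$, then $(a^2+uw)/b=b\geqslant a\cos\theta+u\sin\theta$. Otherwise $b=(a+3)/\cos\theta$, so that $a^2/b\geqslant a\cos\theta-3$ and $w/b\geqslant\sin\theta$. The lemma follows in both cases.
\end{proof}

\subsubsection{Key step -- summing over the competitors}
\begin{proof}[Proof of Lemma \ref{lem:key}]
Translate so that $x=0$. For $x'\in G\setminus\{0\}$, let
\[
f(x'):=\frac{|x'|}{2}+\frac{\log(\pi_0/\pi_{x'})}{|x'|}.
\]
The term of $x'$ in the sum equals $e^{-|x'|f(x')/2}$. By \eqref{eq:cell}, success at $0$ requires $\langle g,x'/|x'|\rangle\leqslant f(x')$, and success at $x'$ requires $\langle g,x'/|x'|\rangle\geqslant f(x')-|x'|$. Hence $z\leqslant f(x')\leqslant|x'|-z$.

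Group the competitors by the integers $r=\lceil|x'|\rceil$ and $f=\lceil f(x')\rceil$. Nonempty groups have $r\geqslant2z$ and $1\leqslant f\leqslant r$. Fix one, with $N$ members, and let $a=a_N$. We have $a+z\leqslant r$. This is clear if $N=1$. Otherwise, the $N$ decision regions are disjoint, and by \eqref{eq:shift} each has standard Gaussian measure at least $\Phi(z-r)$. So $\Phi(z-r)\leqslant1/N$, which is the bound of \cite{PPV}.

Apply Lemma \ref{lem:max} to the group, with $u=z$ and $r\cos\theta=a+z/2$. This gives
\[
rf\geqslant a^2+z^2+z\Big(\frac a2-z+\sqrt{r^2-(a+z/2)^2}\Big)-15r.
\]
The expression in parentheses is concave in $(a,z)$ on the polygon given by $a,z\geqslant0$, $z\leqslant r/2$ and $a+z\leqslant r$. Its values at the four vertices are
\[
r,\qquad \frac r2,\qquad \frac{\sqrt{15}-2}{4}\,r,\qquad \frac{\sqrt7-1}{4}\,r.
\]
So it is at least $0.4r$. Also $\log N\leqslant(a+2)^2/2\leqslant a^2/2+2r$ and $(r-1)(f-1)\geqslant rf-2r$. The contribution of the group is therefore at most
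\[
Ne^{-(r-1)(f-1)/2}\leqslant\exp\Big(-\frac{z^2}{2}-0.2zr+10.5r\Big)\leqslant e^{-z^2/2-1.5r}.
\]
Summing over the groups and using \eqref{eq:tail}, the total is at most
\[
e^{-z^2/2}\sum_{r\geqslant2z}re^{-1.5r}\leqslant\tfrac12e^{-z^2/2-z}\leqslant Q(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the converse bounds in Theorem \ref{thm:main}]
Apply Lemma \ref{lem:key} with the prior $\pi^*$ and $Q(z)=\varepsilon^*$. Then $G=\X$, and \eqref{eq:schur} gives $\lambda(2)\leqslant\varepsilon^*$. The uniform prior with $Q(z)=\eml$ gives $\Theta(2)\leqslant\eml$.
\end{proof}

\begin{proof}[Proof of the converse bound in Theorem \ref{thm:prior}]
Let $\X'=\{x:e_x\leqslant c_0\}$. Markov's inequality gives $\pi(\X\setminus\X')\leqslant\varepsilon_\pi/c_0$. Charge each pair in $\X'$ to its member with the larger error, and apply Lemma \ref{lem:key} at $x$ with $Q(z)=e_x$. We obtain
\[
\sum_{x,x'\in\X'}\sqrt{\pi_x\pi_{x'}}\,B_2(x,x')\leqslant2\sum_{x\in\X'}\pi_x\sum_{x':\,e_{x'}\leqslant e_x}\sqrt{\pi_{x'}/\pi_x}\,B_2(x,x')\leqslant2\sum_x\pi_xe_x=2\varepsilon_\pi.\qedhere
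\]
\end{proof}

\subsubsection{Failure with probability approaching one}
\begin{proof}[Proof of Lemma \ref{lem:ball}]
Translate so that $x_0=0$. Put $R=\log|S|$ and $y=\sqrt{\log(1/p)}$. Let $\psi$ be the function of Lemma \ref{lem:chen} for
\[
F(g)=\max_{x\in S}\big(\langle g,x\rangle-\tfrac12|x|^2\big).
\]
For $t>1$ and $\nu>0$ we have the three bounds
\[
\psi(1)\geqslant R-y^2,\qquad\psi(t)\leqslant\frac Rt+\frac{(t-1)r^2}{2},\qquad\psi(-\nu)\leqslant\frac{y^2}{\nu}-\ell.
\]
The first holds because the decision regions are disjoint, so that $\E e^F=\int\max_{x\in S}\phi_d(\xi-x)\,d\xi\geqslant p|S|$. The second follows on replacing the maximum by a sum. The third holds because $F\leqslant-\ell$ with probability at least $p$, by \eqref{eq:cell}. Comparing the slopes of $\psi$ on $[-\nu,1]$ and $[1,t]$ gives
\[
\frac{R+\ell-y^2-y^2/\nu}{1+\nu}\leqslant\frac{r^2}{2}+\frac{R/t-R+y^2}{t-1}.
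\]
Let $v=(\sqrt R-y)_+$. Take $t=\sqrt R/v$ if $v>0$, and let $t\to\infty$ otherwise. In both cases the right side becomes $r^2/2-v^2$. Letting $\nu\to\infty$ shows that this number is nonnegative, so we write it as $\sigma^2$ with $\sigma\geqslant0$. Optimizing over $\nu$ gives $R+\ell\leqslant(y+\sigma)^2$. Since $R\leqslant(y+v)^2$ and $v+\sigma\leqslant\sqrt{2(v^2+\sigma^2)}=r$,
\[
2R+\ell\leqslant2y^2+2y(v+\sigma)+\frac{r^2}{2}\leqslant2\Big(y+\frac r2\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
The bound for MLE is Lemma \ref{lem:ball} with the uniform prior and $\ell=0$.

For the first claim, suppose that $1-\varepsilon^*\geqslant p$ along a subsequence, with $p\in(0,1)$ fixed. Use the prior $\pi=\pi^*$, and let $T_j=(j/2+\sqrt{\log(1/p)})^2$. Fix $x$ and consider the members $x'$ within distance $j$ of it. Lemma \ref{lem:ball} for a single member, used in both directions, gives $|\log(\pi_{x'}/\pi_x)|\leqslant2T_j$. Group these members by $\ell=\lfloor\log(\pi_{x'}/\pi_x)\rfloor$. There are at most $4T_j+2$ groups, and by the lemma the sum of $\sqrt{\pi_{x'}/\pi_x}$ over each group is at most $2e^{T_j}$. Hence, by \eqref{eq:schur},
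\[
\lambda(2+\delta)\leqslant\sum_{j\geqslant1}(8T_j+4)\exp\Big(T_j-\frac{(2+\delta)(j-1)^2}{8}\Big).
\]
This series converges and depends only on $p$ and $\delta$, which contradicts $\lambda(2+\delta)\to\infty$.
\end{proof}

\subsection{Comparison with the regular simplex}
For $\alpha\geqslant0$ and $z\in\mathbb{R}$, define
\[
\rho(\alpha,z):=\begin{cases}\sqrt2\,(\alpha+z)&\text{if }z\leqslant\alpha,\\ 2\sqrt{\alpha^2+z^2}&\text{if }z\geqslant\alpha.\end{cases}
\]
This function is nondecreasing in each variable, with slope at most $\sqrt2$ in $\alpha$ and at most $2$ in $z$. Theorem \ref{thm:simplex} is trivial if $N_x(r)=1$. Otherwise it follows from the next two lemmas.

\begin{lemma}\label{lem:rho}
Let $N=N_x(r)\geqslant2$, $\alpha=\sqrt{2\log N}$ and $\eml=Q(z)$. Then $\rho(\alpha,z)\leqslant r+40$.
\end{lemma}
\begin{proof}
Suppose that $z<3$. Theorem \ref{thm:strong} and \eqref{eq:tail} give $\alpha\leqslant r/\sqrt2+(-z)_++2$. Hence $\rho(\alpha,z)\leqslant r+9$.

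Now let $z\geqslant3$ and $x=0$. The $j$th shell consists of the members with $j-1<|x'|\leqslant j$. For some integer $i\geqslant0$, the shell $j=\lceil r\rceil-i$ has
\[
N'\geqslant2^{-i-1}(N-1)\geqslant2^{-i-2}N
\]
members. With $a=a_{N'}$, this gives $\alpha\leqslant a+2+\sqrt{2(i+2)\log2}\leqslant a+4+i/\sqrt2$.

We claim that $\rho(a,z)\leqslant j+30$, and we may assume that $j\leqslant\rho(a,z)$. Choose $\theta=\pi/4$ if $z\leqslant a$, and $\cos\theta=a/\sqrt{a^2+z^2}$ otherwise. In both cases
\[
j\cos\theta\leqslant a+z,\qquad a\cos\theta+z\sin\theta=\rho(a,z)/2.
\]
By \eqref{eq:cell}, Lemma \ref{lem:max} applies to the shell with $u=z$ and $f=j/2$, and it proves the claim. Finally,
\[
\rho(\alpha,z)\leqslant\rho(a,z)+4\sqrt2+i\leqslant\lceil r\rceil+36\leqslant r+40.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sim}
Let $N\geqslant2$ and $\alpha=\sqrt{2\log N}$. If $r>0$ and $r\geqslant\rho(\alpha,z)+5$, then $p_\triangle(N,r)\geqslant\Phi(z)$.
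\end{lemma}
\begin{proof}
Place the vertices on the coordinate axes. Then $p_\triangle(N,r)=\p[Y-g_0\leqslant r/\sqrt2]$, where $Y$ is the maximum of $N-1$ independent standard normals and $g_0$ is another. For $v\geqslant\alpha$ we have $\p[Y>v]\leqslant e^{-(v^2-\alpha^2)/2}$. So $Y$ is stochastically dominated by $(\alpha^2+g_1^2+g_2^2)^{1/2}$, where $g_0,g_1,g_2$ are IID $N(0,1)$.

Let $z\geqslant0$ and $T=z+2$. The ball of radius $2$ in $\mathbb{R}^3$ has Gaussian measure above $\frac12$. By the Gaussian isoperimetric inequality, $g_0^2+g_1^2+g_2^2\leqslant T^2$ with probability at least $\Phi(z)$. On this event,
\[
\sqrt{\alpha^2+g_1^2+g_2^2}-g_0\leqslant\max_{0\leqslant v\leqslant T}\big(\sqrt{\alpha^2+T^2-v^2}+v\big)=\frac{\rho(\alpha,T)}{\sqrt2}\leqslant\frac r{\sqrt2}.
\]

If $z<0$, then $r/\sqrt2\geqslant\alpha+z+3$. So
\[
p_\triangle(N,r)\geqslant\p[Y\leqslant\alpha+2]\,\p[-g_0\leqslant z+1]\geqslant(1-e^{-2})\Phi(z+1)\geqslant\Phi(z).
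\]
The last step uses $\Phi(z+1)/\Phi(z)\geqslant\Phi(1)/\Phi(0)>1.6$, which follows from log-concavity.
\end{proof}

\subsection{Exactness of the first moment}
\begin{proof}[Proof of Theorem \ref{thm:exact}(a)]
The first inequality is the union bound. For the second, write $\eml=Q(z)$. Each competitor at distance $v$ beats the truth with probability $Q(v/2)\leqslant\frac12e^{-v^2/8}$. So $\eml\leqslant\Theta(1)/2\leqslant\frac12$ and $z\geqslant0$.

Fix $x$ and an integer $j\geqslant1$ with $N_x(j)\geqslant2$, and let $\alpha=\sqrt{2\log N_x(j)}$. The assumption $\Theta(1/2)\leqslant1$ gives $N_x(j)\leqslant2e^{j^2/16}$. If $z\leqslant\alpha$, then $\alpha^2+z^2\leqslant2\alpha^2\leqslant j^2/4+3$. If $z\geqslant\alpha$, then Lemma \ref{lem:rho} gives $\alpha^2+z^2\leqslant(j+40)^2/4$. In either case, for an absolute constant $C_1$,
\[
N_x(j)\,e^{-(j-1)^2/8}\leqslant e^{C_1j}\min\{e^{-z^2/2},\,e^{-j^2/16}\}.
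\]
The left side bounds the contribution of the $j$th shell to $\Theta_x(1)$. Use the first term of the minimum for $j\leqslant4z+32C_1$. For larger $j$, the right side is at most $e^{-j^2/32}$. Summing gives $\Theta(1)\leqslant\exp(-z^2/2+C_2(z+1))$, and hence $z\leqslant\sqrt{2\log(1/\Theta(1))}+C_3$, with absolute constants $C_2,C_3$. Finally, $\sqrt{2\log(1/\eml)}\leqslant z+2$ by \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(b)]
The optimal estimator applies MLE to each instance. It succeeds with probability $(1-\bar e)^m$, where $\bar e=|\X|^{-1}\sum_xe_x$. The first claim follows from $m\bar e\leqslant M(1)$.

Suppose that the success probability stays bounded away from zero along a subsequence. Then $m\bar e\leqslant L$ for a constant $L\geqslant1$. As $m\geqslant|\X|$, we also have $\sum_xe_x\leqslant L$. Below, $C$ denotes constants that depend only on $L$ and $\delta$.

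Fix $x$ with $e_x=Q(u)\leqslant\frac12$, and translate it to the origin. Suppose that its $j$th shell has $N\geqslant1$ members. Then $u\leqslant j/2$, and we claim that
\begin{equation}\label{eq:shell}
2\log N+u^2\leqslant(j+C)^2/4.
\end{equation}
This is clear if $N$ is bounded in terms of $L$. Otherwise, let $N'=\lfloor N/(2L)\rfloor$ and $a=a_{N'}\geqslant3$. At least $N/2\geqslant N'$ members of the shell have error at most $2L/N\leqslant Q(a)$. If $j\leqslant2\sqrt{a^2+u^2}$, apply Lemma \ref{lem:max} to $N'$ of them, with $z=a$, $f=j/2$ and $\cos\theta=a/\sqrt{a^2+u^2}$. We find that in every case $\sqrt{a^2+u^2}\leqslant j/2+15$. Since $\sqrt{2\log N}\leqslant a+C$, this proves \eqref{eq:shell}. Therefore
\[
\Theta_x(1+\delta)\leqslant e^{-u^2/2}\sum_{j\geqslant\max\{1,2u\}}\exp\Big(\frac{(j+C)^2-(1+\delta)(j-1)^2}{8}\Big)\leqslant Ce^{-u^2/2-u}\leqslant Ce_x.
\]

This controls all pairs that have a member with error at most $\frac12$. At most $2\sum_xe_x$ members have a larger error, so the number of remaining ordered pairs is at most $4L\sum_xe_x$. Hence $M(1+\delta)\leqslant Cm\bar e\leqslant CL$, which contradicts $M(1+\delta)\to\infty$.
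\end{proof}

\section{Gaussian weighted planted subgraph model}\label{app:graph}
\subsection{Conditional entropy}
\begin{proof}[Proof of Theorem \ref{thm:graph}(d)]
We only use that a group of isometries acts transitively on $\X$. This implies that, for every $x\in\X$,
\begin{equation}\label{eq:ent}
H:=H(X\mid A)=\E\log\sum_{x'\in\X}e^{\langle g,x'-x\rangle-|x'-x|^2/2}.
\end{equation}

For the upper bound, let $p_x$ be the density of the observation under $x$, evaluated at $A$. Then
\[
H=\E\log\frac{\sum_x\sqrt{p_x}}{\sqrt{p_X}}+\E\log\frac{\sum_xp_x}{\sqrt{p_X}\sum_x\sqrt{p_x}}.
\]
The two fractions have expectations $1+\Theta(1)$ and $1$. Jensen's inequality gives the bound.

For the lower bound, translate so that $0\in\X$. Let $S$ be the set of the $N=N_0(r)$ members within distance $r$ of the origin. Apply Lemma \ref{lem:chen} to
\[
F(g)=\log\Big(\frac1N\sum_{x\in S}e^{\langle g,x\rangle-|x|^2/2}\Big).
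\]
Let $I_S$ be the mutual information between a uniform member of $S$ and its noisy observation. We have $\psi(1)=0$, and the chain rule for relative entropy gives
\[
\psi'(1)=\E[Fe^F]=\frac1{2N}\sum_{x\in S}|x|^2-I_S\leqslant\frac{r^2}{2}-I_S.
\]
By convexity, $\E F=\psi(0)\geqslant I_S-r^2/2$. Restricting the sum in \eqref{eq:ent} to $S$ and averaging over $x\in S$ gives $H\geqslant\log N-I_S$. The same restriction at $x=0$ gives $H\geqslant\log N+\E F$. Adding these two inequalities, we obtain
\[
H\geqslant\log N_0(r)-r^2/4.
\]

Now apply this to the product family $\X^k$, which is also transitive and has conditional entropy $kH$. The members of $\X^k$ at any one distance from the origin contribute at most $e^{kH}$ to
\[
\sum_{x\in\X^k}e^{-|x|^2/4}=(1+\Theta(2))^k.
\]
There are at most $(k+1)^{|\X|}$ distinct distances. Taking $k$th roots and letting $k\to\infty$ completes the proof.
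\end{proof}

\subsection{Planted edges and cliques}
\begin{proof}[Proof of Theorem \ref{thm:opt}]
(a) The normalized family is a regular simplex with edge length $\sqrt{2s}$, so $\Theta(s)=(N-1)e^{-s/4}$. Let $\alpha=\sqrt{2\log N}$, so that $\sqrt s=\sqrt{2\kappa}\,\alpha$. Lemma \ref{lem:sim} with $z=(\sqrt{2\kappa}-1)\alpha-4\leqslant\alpha$ gives $\varepsilon(s)\leqslant Q(z)$, which is the stated bound.

Fix $\eta\in(0,1)$. For $\kappa$ slightly above $\frac12$, we have $\varepsilon(s)\to0$ and $\Theta((2-\eta)s)\to\infty$. This shows that parts (a) and (b) of Theorem \ref{thm:graph} are optimal. For $\kappa=2-\eta$, we have $\Theta(s/(2-\eta))\leqslant1$ and $\Theta(s)\to0$. However, the error exponent exceeds that of $\Theta(s)$, since
\[
(\sqrt{2\kappa}-1)^2-(\kappa-1)=(\sqrt2-\sqrt\kappa)^2>0.
\]
So part (c) is optimal as well.

(b) Counting the cliques obtained by replacing $j$ vertices gives
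\[
\Theta(s)=\sum_{j=1}^K\binom Kj\binom{n-K}{j}e^{-sj(2K-j-1)/8}.
\]
The term $j=1$ diverges if $c<4(1+\beta)$, and the term $j=K$ diverges if $c<8(1-\beta)$. Conversely, let $c>c_1$ and fix a small $\eta>0$. For $j\leqslant\eta K$, the $j$th term is at most $n^{j(1+\beta-c(2-\eta)/8+o(1))}$. For $j>\eta K$, the product of the binomial coefficients is at most $(e^2Kn/j^2)^j$, so the term is at most $n^{j(1-\beta-c/8+o(1))}$. Both bounds are uniform in $j$, and both exponents are negative. Hence $\Theta(s)\to0$.

By \cite[Corollary 4]{HWX}, when $Ks\to\infty$, exact recovery is possible if
\[
\liminf_{n\to\infty}\frac{(K-1)s}{4\log(n/K)}>1\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{Ks}{(\sqrt{2\log n}+\sqrt{2\log K})^2}>1,
\]
and it is possible only if both lower limits are at least $1$. This gives $c_*$. The ratio $c_*/c_1$ is continuous in $\beta$, equals $\frac12$ for $\beta\leqslant\frac19$, and tends to $1$ as $\beta\to1$.
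\end{proof}

\end{document}
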